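# Efficient estimation of constrained spatio-temporal models in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary spatial dynamic panel data (SDPD) model has two coefficients at each of $p$ locations, observed over $T$ periods. Parrella (2016) stated that they can be estimated at rate $T^{-1/2}$ for every $p$ if the spatial matrix is row-normalized, and at rate $pT^{-1/2}$ otherwise. We show that this statement needs identification conditions, and we prove a stronger conclusion under explicit ones. Our estimators are asymptotically normal with the variance of the optimal instrumental variable estimator. For stable models with summable weights, this holds for every $p$ under fourth moments. For dense weights of bounded spectral norm and Gaussian errors, it holds at every location, again for every $p$. For unrestricted weights it holds when $p=o(T)$. In the dense case the largest error over all locations has the minimax order $\sqrt{(\log p)/T}$ whenever $\log p=o(T)$. Identification of the other locations cannot be dropped in that case, even to estimate a single coefficient.

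## 1 Introduction

SDPD models describe many time series at once through a known matrix of spatial weights. Dou, Parrella and Yao (2016) gave each location its own coefficients and allowed cross-correlated errors. Parrella (2016) studied the constrained version

$$[I_p-D(\lambda_0)W]y_t=D(\lambda_1)[I_p-D(\lambda_0)W]y_{t-1}+\varepsilon_t. \tag{1.1}$$

Here $y_t\in\mathbb R^p$, the matrix $W$ is known and has zero diagonal, and $D(\lambda)$ is diagonal with entries $\lambda$. The main result of that paper, its Theorem 4, concerns an estimator obtained from a quadratic equation. It asserts an error $O_p(T^{-1/2})$ at each location when the rows of $W$ are normalized in $L_1$ or $L_2$, and $O_p(pT^{-1/2})$ when the weights are only bounded.

The closest other results are those of Dou et al. (2016) for the unconstrained model. Their generalized Yule–Walker estimator is asymptotically normal for $p=o(\sqrt T)$. A second estimator allows any $p$, provided that $o(\sqrt T)$ selected lagged coordinates identify the coefficients. Neither is shown to be efficient, and with dense weights every small set of coordinates may be uninformative (Section 5). Gao et al. (2019), Reuvers and Wijler (2021) and Ma et al. (2023) estimate banded or sparse coefficient matrices. Aquaro et al. (2021) assume idiosyncratic errors, and Chen et al. (2025) use exogenous covariates and weights with bounded row and column sums.

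This paper makes three contributions. First, Theorem 2 gives an efficient normal limit for summable, dense and unrestricted weights. In the first two cases it puts no condition on $p$, not even on $\log p$. The dense case is the main one, because the optimal instrument then depends on all $2p$ coefficients and need not be approximately sparse.

Second, Theorem 3 finds the minimax rate for estimating all the coefficients simultaneously in the dense case. Uniform consistency is possible exactly when $\log p=o(T)$.

Third, Theorems 1 and 4 show that no estimator has the asserted rates under the assumptions A1–A4 of Parrella (2016) alone. Those assumptions ask for $|\lambda_{1j}|<1$ with $\lambda_1$ non-constant, invertibility of $W$ and $I_p-D(\lambda_0)W$, and serially independent errors with more than four moments. Some additional hypotheses are therefore unavoidable.

Section 2 discusses identification and Section 3 defines the estimators. Section 4 states the results, and Section 5 works out an example. The proofs are in the Appendix.

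## 2 The stationary SDPD model and its identification

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

We observe $y_0,\dots,y_T$ from the stationary solution of (1.1), with i.i.d. centred errors of finite variance. Put
$$S=I_p-D(\lambda_0)W,\qquad R=D(\lambda_1),\qquad A=S^{-1}RS,\qquad z_t=Sy_t,\qquad \Sigma_0=Ey_ty_t^\top,$$
so that $z_t=Rz_{t-1}+\varepsilon_t$. With $w_i^\top$ the $i$-th row of $W$, let
$$u_{it}=w_i^\top y_t,\qquad m_{it}=w_i^\top Ay_{t-1},\qquad \omega_i^2=Eu_{it}^2,\qquad\sigma_i^2=E\varepsilon_{it}^2 .$$
Thus $m_{it}$ is the best forecast of the spatial lag $u_{it}$.

The parameter $\theta_i=(\lambda_{0i},\lambda_{1i})^\top$ lies in $\Theta_i=\Lambda_i\times[-1,1]$. Here $\Lambda_i$ is a known nondegenerate closed interval, possibly unbounded. A candidate $\vartheta=(a,r)^\top$ has residual
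$$\varepsilon_{it}(\vartheta)=y_{it}-au_{it}-r(y_{i,t-1}-au_{i,t-1}),$$
whose mean given the past is
$$\mu_{it}(\vartheta)=(\lambda_{0i}-a)(m_{it}-ru_{i,t-1})+(\lambda_{1i}-r)z_{i,t-1}. \tag{2.1}$$
Define $x_{it}=(m_{it}-\lambda_{1i}u_{i,t-1},\ z_{i,t-1})^\top$, $J_i=Ex_{it}x_{it}^\top$ and the identification margin
$$\gamma_i^2=\inf_{\vartheta\in\Theta_i\setminus\{\theta_i\}}\frac{E\mu_{it}(\vartheta)^2}{\omega_i^2(a-\lambda_{0i})^2+(r-\lambda_{1i})^2}.$$

**Theorem 1.**

1. *Let $\omega_i>0$ and let $\Lambda_i$ be compact. Then $\gamma_i>0$ if and only if $J_i$ is nonsingular and $\theta_i$ is the only solution in $\Theta_i$ of the Yule–Walker equations $E[\varepsilon_{it}(\vartheta)y_{t-1}]=0$.*
2. *For every even $p$ there are a permutation matrix $W$ and two models satisfying A1–A4 that have the same law, although their values of each $\lambda_{0i}$ differ by 2.*

**Remark 1.** Part 2 contradicts all three cases of Parrella's Theorem 4 as stated. Part 1 shows that a positive margin amounts to the usual uniqueness and rank conditions for moment estimation.

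## 3 Estimation procedure

Fix a location $i$ and an integer $n=o(T)$. Let $\mathbb E_T$ denote the average over $2n<t\le T$.

1. From $y_0,\dots,y_n$ compute a vector $\hat b_i$ as described below, and put $\hat m_{it}=\hat b_i^\top y_{t-1}$.
2. Let $\hat\omega^2=\mathbb E_Tu_{i,t-1}^2$, $\hat c=\mathbb E_T(y_{i,t-1}u_{i,t-1})/\hat\omega^2$ and
$$h_t=(u_{i,t-1}/\hat\omega,\ \hat m_{it}/\hat\omega,\ y_{i,t-1}-\hat cu_{i,t-1})^\top.$$
Let $\tilde\theta_i=(\tilde a,\tilde r)^\top$ minimize $|\mathbb E_Th_t\varepsilon_{it}(\vartheta)|$ over $\Theta_i$.
3. With $\hat x_t=(\hat m_{it}-\tilde ru_{i,t-1},\ y_{i,t-1}-\tilde au_{i,t-1})^\top$ and $\hat J_i=\mathbb E_T\hat x_t\hat x_t^\top$, put
$$\hat\theta_i=\tilde\theta_i+\hat J_i^{-1}\mathbb E_T\hat x_t\varepsilon_{it}(\tilde\theta_i),\qquad\hat\sigma_i^2=\mathbb E_T\varepsilon_{it}(\hat\theta_i)^2 .$$

Step 1 has three versions, matching the cases of Theorem 2.

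**(i) Summable weights.** Let $\bar W=(|w_{jk}|)$. Take $P=I+\bar W$ in case (i)(a) and $P=I+\bar W+\bar W^\top$ in case (i)(b). Define the probability vector
$$\varpi_j=\sum_{h\ge0}2^{-h-1}\frac{(P^h)_{ij}}{\sum_k(P^h)_{ik}}.$$
With $n=\lceil\sqrt T\rceil$, regress $u_{it}$ on $y_{t-1}$ by least squares subject to $|b_j|\le n^{1/8}\varpi_j$ for all $j$.

**(ii) Dense weights.** Let $K$ be the constant of Section 4. Choose $\tau=\tau_T\to0$ with $\tau\ge T^{-1/5}$, and put $n=\lceil\tau T\rceil$. Fix a smooth compactly supported $f$ with $f(x)=1/x$ on $[K^{-2},(1+K^2)^2]$. For $\zeta=(a_j,r_j)_{j\le p}\in\Theta=\prod_j\Theta_j$, let
$$S_\zeta=I-D(a)W,\qquad B_\zeta=f(S_\zeta^\top S_\zeta)S_\zeta^\top D(r)S_\zeta,\qquad Q_\zeta=S_\zeta B_\zeta-D(r)S_\zeta .$$
At the true value $\theta=(\theta_j)_{j\le p}$ we have $B_\theta=A$ and $Q_\theta=0$. With $e_j$ the $j$-th unit vector, put
$$X_{jt}=\big(\varepsilon_{jt}(\zeta_j),\ y_{j,t-1},\ u_{j,t-1},\ w_j^\top B_\zeta y_{t-1},\ y_{jt}-e_j^\top B_\zeta y_{t-1}\big)^\top,\qquad \hat M_j(\zeta)=\frac1n\sum_{t=1}^nX_{jt}X_{jt}^\top .$$
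The means $M_j(\zeta)=E\hat M_j(\zeta)$ lie in a ball whose radius depends only on $K$. Let $\chi$ be smooth, compactly supported and equal to one on a neighbourhood of that ball. Define
$$F(M)=\chi(M)\Big\{\sqrt{\tau^2+M_{12}^2+M_{13}^2+M_{14}^2}+\kappa M_{55}\Big\},\qquad H(\zeta)=\sum_{j=1}^pF(\hat M_j(\zeta))+\kappa|Q_\zeta|^2,$$
where $\kappa$ is a sufficiently large constant depending only on $K$.

Take a $\tau$-net with $O(\tau^{-2})$ points in each $\Theta_j$. Draw one point $\hat\zeta$ from the product of these nets, with probability proportional to $\exp\{-\tau^3nH(\zeta)\}$. Put $\hat b_i=B_{\hat\zeta}^\top w_i$. The same draw serves all locations.

**(iii) Unrestricted weights.** With $n=\lceil\sqrt{pT}\rceil$, regress $u_{it}$ on $y_{t-1}$ by ordinary least squares.

**Remark 2.** Steps 2 and 3 follow the classical method of estimated optimal instruments; see Chamberlain (1987), Lee (2003) and Belloni et al. (2012). The draw in (ii) is from a quasi-posterior (Chernozhukov and Hong, 2003), also known as the exponential mechanism (McSherry and Talwar, 2007). The idea that randomized selection allows data to be reused comes from Dwork et al. (2015). What we need here is a version free of the dimension, which is Lemma 3.

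## 4 Theoretical results

Fix $K\ge2$ and put $\rho=1-1/K$. The dimension, the model and the location $i$ may all vary with $T$. Location $j$ is *well identified* if $\omega_j\ge1/K$ and $\gamma_j\ge1/K$. We use the following assumptions.

- **B1)** $S$ is invertible and $|\lambda_{1j}|\le\rho$ for all $j$.
- **B2)** $E(v^\top\varepsilon_t)^2\ge1/K$ and $E(v^\top\varepsilon_t)^4\le K$ for $v=e_1,\dots,e_p$.
- **B2′)** The bounds in B2 hold for every unit vector $v$.
- **B3)** Location $i$ is well identified.

B2 allows any cross-correlation, including common factors. B2′ allows an unknown full covariance matrix with eigenvalues bounded above and below.

**Theorem 2.** *Assume B1–B3 and one of the following, and use the corresponding version of Step 1.*

- ***(i)*** *The dimension $p$ is arbitrary, the rows of $W$ have $L_1$ norm at most one, and either*
  - *(a) $\max_j|\lambda_{0j}|\le\rho$, or*
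  - *(b) B2′ holds, and $\max_j|\lambda_{0j}|$, $\|S^{-1}\|$ and the column sums of $\bar W$ are at most $K$.*
- ***(ii)*** *The dimension $p$ is arbitrary, $\|W\|\le K$, $\|S^{-1}\|\le K$ and $\Lambda_j\subset[-K,K]$ for all $j$. The errors are Gaussian and satisfy B2′, and all locations are well identified.*
- ***(iii)*** *$W$ and $\lambda_0$ are otherwise arbitrary, B2′ holds, and $p=o(T)$.*

*Then $|\hat\theta_i-\theta_i|=O_p(T^{-1/2})$, and*
$$\frac{\sqrt T}{\sigma_i}J_i^{1/2}(\hat\theta_i-\theta_i)\xrightarrow{d}N(0,I_2),\qquad \frac T{\hat\sigma_i^2}(\hat\theta_i-\theta_i)^\top\hat J_i(\hat\theta_i-\theta_i)\xrightarrow{d}\chi_2^2 .$$

**Remark 3.** A stationary two-dimensional instrument $h_t$, known at time $t-1$, gives the asymptotic variance
$$\sigma_i^2(Eh_tx_{it}^\top)^{-1}Eh_th_t^\top(Ex_{it}h_t^\top)^{-1}\succeq\sigma_i^2J_i^{-1},$$
by the Cauchy–Schwarz inequality. Efficiency is meant in this single-equation sense. Parrella's quadratic equation results from eliminating $r$ from the two moment equations with $h_t=(y_{i,t-1},u_{i,t-1})^\top$. Her estimator therefore has at least our variance, even if the correct root is always chosen.

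**Remark 4.** In case (ii), a union bound over locations would restrict $\log p$. So would separating subsamples in time, since the process may need of order $\log p$ periods to forget its state. The proof uses neither device. It shows that conditioning on $\hat\zeta$ hardly changes the covariance of the data, and then controls each location by a counting argument in the manner of Peierls (1936). The first of these steps uses Gaussianity. We do not claim that Gaussianity is necessary, or that $\hat\zeta$ can be drawn in polynomial time.

### 4.1 Limits of estimation in high dimensional setups

Although each coefficient can be estimated in any dimension, estimating all of them at once has a sharp threshold.

**Theorem 3.**

1. *In case (ii), let $p\to\infty$, $\log p=o(T)$ and $\tau=\{(\log p)/T\}^{1/5}$. Then*
$$\max_{i\le p}|\hat\theta_i-\theta_i|=O_p\big(\sqrt{(\log p)/T}\big).$$
2. *Let $p\ge8$, and suppose that $W$ and $(\Lambda_j)$ admit a model in case (ii). There are $K',c>0$, depending only on $K$, such that every estimator $\check\theta$ satisfies*
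$$P\Big(\max_i|\check\theta_i-\theta_i|\ge c\min\{1,\sqrt{(\log p)/T}\}\Big)\ge\tfrac12$$
*under some model in case (ii) with the same $W$ and $(\Lambda_j)$, and with constant $K'$.*

Case (i) asks for identification at the target only, whereas case (ii) asks for it everywhere. The next result shows that the target alone is not enough in case (ii).

**Theorem 4.** *There is an absolute constant $K$ with the following property. For each $T\ge2$ there are $p\le2T^{12}$ and finitely many models with a common $W$ that satisfy B1–B3 for $i=1$, and all of (ii) except identification of the other locations. Over these models, every estimator has*
$$\max P(|\check\lambda_{01}-\lambda_{01}|\ge\tfrac12)\ge\tfrac12-o(1).$$
*The same lower bound holds for families satisfying A1–A4 and the hypotheses of either the $L_1$ or the $L_2$ case of Parrella's Theorem 4.*

## 5 An example with dense weights

Let $W$ be a normalized conference matrix, that is, an orthogonal matrix with zero diagonal and other entries $\pm(p-1)^{-1/2}$. Such matrices exist whenever $p-1$ is an odd prime. Take $\varepsilon_t\sim N(0,I)$, $\lambda_0=0$ and $\Lambda_j=[-1,1]$. Let $\lambda_{11}=s\in[0,1/2]$ and $\lambda_{12}=0$, and split the remaining $\lambda_{1j}$ equally between $1/2$ and $-1/2$. Then
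$$E\mu_{jt}(a,r)^2=\frac{(\lambda_{1j}-r)^2}{1-\lambda_{1j}^2}+\frac{a^2}{p-1}\sum_{k\ne j}\frac{(\lambda_{1k}-r)^2}{1-\lambda_{1k}^2},$$
so all locations are well identified. By (2.1), this remains true when $\max_j|\lambda_{0j}|$ is below a small constant and the error covariance is any well-conditioned matrix.

Return to $\lambda_0=0$ and identity covariance, and let $p\to\infty$ at any rate. Theorem 2 gives $\sqrt T\hat\lambda_{01}$ the limiting variance $3/(1+4s^2)$. The formula in Remark 3 gives $3/(4s^2)$ for the correct root of the quadratic equation, so the gain is unbounded as $s\to0$. At $s=0$ the population quadratic vanishes identically, while our variance is 3. Moreover, any $d$ coordinates of $y_{t-1}$ explain at most a fraction $d/(p-2)$ of the variance of $m_{1t}$.

## Appendix

Constants $c,C>0$ depend only on $K$ and the fixed choices $f,\chi,\kappa$. In the upper bounds, $T$ is taken large.

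Call a process $\sum_{h\ge0}C_h\varepsilon_{t-h}$ of bounded dimension *regular* if $\|C_h\varepsilon_t\|_4\le C\rho^h$. With $g=S^{-\top}w_i$ we have $u_{it}=\sum_hg^\top R^h\varepsilon_{t-h}$, and $m_{it}$ is this sum without its first term. Under B2′, $\omega_i^2\ge|g|^2/K$. In case (i)(a), $\sum_j|g_j|\le K$ and $\omega_i\ge1/K$. Hence
$$\xi_t=(\varepsilon_{it},\ u_{it}/\omega_i,\ u_{i,t-1}/\omega_i,\ m_{it}/\omega_i,\ z_{i,t-1})^\top$$
is regular in every case. In cases (i) and (ii), each $y_{jt}$ is regular for the same reason, and $\omega_i\le C$.

We write $y_t'$ and $z_t'$ for the processes obtained by replacing $(\varepsilon_s)_{s\le n}$ with an independent copy. They are stationary and independent of Step 1, and $z_t-z_t'=R^{t-n}(z_n-z_n')$ for $t\ge n$.

**Lemma 1.** *A regular process $X_t$ satisfies $E|N^{-1}\sum_{t=1}^NX_tX_t^\top-EX_tX_t^\top|^2\le C/N$.*

**Proof.** For fixed $h,h'$, the centred products $C_h\varepsilon_{t-h}(C_{h'}\varepsilon_{t-h'})^\top$ are uncorrelated over $t$ and have $L^2$ norm at most $C\rho^{h+h'}$. Average over $t$, then sum over $h,h'$ by Minkowski's inequality. □

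**Lemma 2.** *If $\mathbb E_T(\hat m_{it}-m_{it})^2=o_p(\omega_i^2)$, the conclusions of Theorem 2 hold.*

**Proof.** Drop the index $i$. Steps 2 and 3 are equivariant under $(u,\hat m,a)\mapsto(u/\omega,\hat m/\omega,\omega a)$, and $J^{1/2}(\hat\theta-\theta)$ changes only by a nonrandom orthogonal matrix. So assume $\omega=1$. Letting $\vartheta\to\theta$ in the definition of $\gamma$ gives $J\succeq\gamma^2I$.

Put $k_t=(u_{t-1},m_t,z_{t-1})^\top$. Define $\hat k_t$ and $\hat\xi_t$ by replacing $m_t$ with $\hat m_t$, and $k_t^+$ by replacing it with $u_t$. Let
$$\delta_1=|\mathbb E_T\hat\xi_t\hat\xi_t^\top-E\xi_t\xi_t^\top|,\qquad\delta_2=|\mathbb E_T\hat k_t\varepsilon_t|\le\delta_1 .$$
Suppose that $\delta_1$ is below a small constant.

For $d=(-r(\lambda_0-a),\ \lambda_0-a,\ \lambda_1-r)^\top$ we have $\varepsilon_t(\vartheta)=\varepsilon_t+d^\top k_t^+$ and $\mu_t(\vartheta)=d^\top k_t$. Also $|\vartheta-\theta|\le|d|\le\sqrt2|\vartheta-\theta|$. Since $Ek_tk_t^{+\top}=Ek_tk_t^\top$,
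$$d^\top\mathbb E_T\hat k_t\varepsilon_t(\vartheta)\ge(\gamma^2/2-\delta_1)|d|^2-\delta_2|d| .$$
Moreover $h_t=\hat L\hat k_t$ with $\|\hat L\|,\|\hat L^{-1}\|\le C$, because the third entry of $h_t$ equals $z_{t-1}-u_{t-1}\mathbb E_T(z_{t-1}u_{t-1})/\hat\omega^2$. The criterion in Step 2 is therefore at least $c|\vartheta-\theta|-C\delta_2$, and at most $C\delta_2$ at $\theta$. So $\tilde\theta$ exists and $|\tilde\theta-\theta|\le C\delta_2$.

Next, $\varepsilon_t(\tilde\theta)=\varepsilon_t-x_t^{+\top}(\tilde\theta-\theta)$ with $x_t^+=(u_t-\tilde ru_{t-1},z_{t-1})^\top$. Both $\hat J$ and $\mathbb E_T\hat x_tx_t^{+\top}$ equal $J+O(\delta_1)$. Thus
$$\hat\theta-\theta=J^{-1}\mathbb E_T\big[(\hat m_t-\lambda_1u_{t-1},\ z_{t-1})^\top\varepsilon_t\big]+O(\delta_1\delta_2),\qquad|\hat\theta-\theta|\le C\delta_2 . \tag{A.1}$$

Lemma 1 and the hypothesis give $\delta_1=o_p(1)$. The martingale $T^{-1/2}\sum_{t>2n}(\hat m_t-m_t)\varepsilon_t$ has predictable variation $o_p(1)$, so it is $o_p(1)$ by Lenglart's inequality. Hence $\delta_2=O_p(T^{-1/2})$ and
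$$\hat\theta-\theta=J^{-1}\mathbb E_Tx_t\varepsilon_t+o_p(T^{-1/2}).$$
The martingale differences $x_t\varepsilon_t$ have bounded fourth moments, and their average conditional variance is $\sigma^2J+o_p(1)$. The martingale central limit theorem applies. Finally, $\hat J-J$ and $\hat\sigma^2-\sigma^2$ are $o_p(1)$. □

**Lemma 3.** *Let $Y\sim N(0,\Gamma)$ in any dimension, with $cI\preceq\Gamma\preceq CI$. Let $(\phi_\zeta)$ be a finite family of even $C^2$ functions with $\|\nabla^2\phi_\zeta\|\le\epsilon$, where $\epsilon\le1/(8\|\Gamma\|)$. Given $Y$, draw $\hat\zeta$ with probability proportional to $e^{-\phi_\zeta(Y)}$. Then, given any value of $\hat\zeta$, the law of $Y$ is symmetric, and*
$$\operatorname{var}(G(Y)\mid\hat\zeta)\le C\,E(|\nabla G(Y)|^2\mid\hat\zeta)\quad\text{for }G\in C^1,\qquad\|E(YY^\top\mid\hat\zeta)-\Gamma\|\le C\epsilon .$$

**Proof.** We use the inequality of Brascamp and Lieb (1976): a density $e^{-U}$ with $\nabla^2U\succeq cI$ satisfies the Poincaré inequality $\operatorname{var}G\le c^{-1}E|\nabla G|^2$.

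Let $Z(Y)=\sum_\zeta e^{-\phi_\zeta(Y)}$. Then
$$\nabla^2\log Z=-E(\nabla^2\phi_{\hat\zeta}\mid Y)+\operatorname{var}(\nabla\phi_{\hat\zeta}\mid Y)\succeq-\epsilon I .$$
Given $\hat\zeta$, the density of $Y$ is proportional to $e^{-U}$ with $U=\frac12Y^\top\Gamma^{-1}Y+\phi_{\hat\zeta}+\log Z$. This function is even, and its Hessian is at least $\Gamma^{-1}-2\epsilon I$. That proves the first two claims.

Let $\hat\zeta'$ be a second draw, independent of $\hat\zeta$ given $Y$. The same two claims hold given $(\hat\zeta,\hat\zeta')$, since the Hessian is then at least $\Gamma^{-1}-4\epsilon I$.

For unit vectors $x,v$, integration by parts gives $E(x^\top Y\,v^\top\nabla U\mid\hat\zeta)=x^\top v$. As $\nabla\log Z=-E(\nabla\phi_{\hat\zeta'}\mid Y)$, this reads
$$x^\top\{E(YY^\top\mid\hat\zeta)\Gamma^{-1}-I\}v=E\big[x^\top Y\ v^\top(\nabla\phi_{\hat\zeta'}-\nabla\phi_{\hat\zeta})\mid\hat\zeta\big].$$
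Given both draws, the two factors on the right are odd functions of $Y$, so they are centred. Their Lipschitz constants are at most $1$ and $2\epsilon$. The Poincaré and Cauchy–Schwarz inequalities bound the right side by $C\epsilon$. □

Lemmas 4–7 concern case (ii). Let $Y$ stack $y_0,\dots,y_T$. The spectral density of $y_t$ has eigenvalues in $[c,C]$, and hence so do $\operatorname{var}(Y)$ and $\Sigma_0$.

For $\Xi\in\mathbb R^{5\times n}$, the map $\Xi\mapsto F(\Xi\Xi^\top)$ has Hessian norm at most $C/\tau$, since $|\Xi|\le C$ on its support. The linear map $Y\mapsto(X_{jt})_{j,t}$ has norm at most $C$. Therefore $\|\nabla_Y^2H(\zeta)\|\le C/(\tau n)$. Since $H(\zeta)$ is even in $Y$, Lemma 3 applies to our draw with $\epsilon=C\tau^2$. Note also that $n\ge\tau^{-4}$.

Let $\partial_k$ be the derivative in either coordinate of $\zeta_k$. For $\delta\in(\mathbb R^2)^p$ and a probability vector $\pi$, put $|\delta|_\pi^2=\sum_j\pi_j|\delta_j|^2$ and $D_\delta=\operatorname{diag}(|\delta_j|)$. Define
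$$N_\zeta=(B_\zeta-A)\Sigma_0(B_\zeta-A)^\top+Q_\zeta Q_\zeta^\top .$$

**Lemma 4.** *For each $k$ and $\zeta\in\Theta$ there is a probability vector $\pi=\pi^{k,\zeta}$ such that, for $G\in\{B,WB,N\}$ and all $\delta$ with $\zeta+\delta\in\Theta$,*
$$\|\partial_kG_\zeta\|_*\le C,\qquad|G_{\zeta+\delta}-G_\zeta|\le C|\delta|, \tag{A.2}$$
$$|e_k^\top(G_{\zeta+\delta}-G_\zeta)|+\|\partial_kG_{\zeta+\delta}-\partial_kG_\zeta\|_*+\|D_\delta\,\partial_kG_{\zeta+\delta}\|_*\le C|\delta|_\pi . \tag{A.3}$$

**Proof.** Call a *word* a product of boundedly many factors, each of which is a constant matrix of bounded norm, $D(a)$, $D(r)$, or $\exp(\mathrm isS_\zeta^\top S_\zeta)$ with $s$ real. Its *size* is one plus the sum of the values $|s|$. Words have bounded norm, and their transposes are words.

By Fourier inversion of $f$, each $G$ is a finite sum of integrals of words, against measures under which the size has bounded second moment. Since $|\delta|_\pi$ is concave in $\pi$, sums and integrals of such norms are bounded by the total weight times the norm for the corresponding mixture. It therefore suffices to treat a word $G$ of size $\ell$, with constants $C\ell^2$.

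Write $\zeta'=\zeta+\delta=(a',r')$. Telescope the product and use
$$e^{\mathrm isX'}-e^{\mathrm isX}=\mathrm i\int_0^se^{\mathrm ivX}(X'-X)e^{\mathrm i(s-v)X'}dv,$$
$$S_{\zeta'}^\top S_{\zeta'}-S_\zeta^\top S_\zeta=-S_\zeta^\top D(a'-a)W-W^\top D(a'-a)S_{\zeta'} .$$
This gives
$$G_{\zeta'}-G_\zeta=\int G^{1,\alpha}_\zeta\,D^\alpha\,G^{2,\alpha}_{\zeta'}\,\nu(d\alpha). \tag{A.4}$$
Here $D^\alpha$ is $D(a'-a)$ or $D(r'-r)$, and $G^{1,\alpha},G^{2,\alpha}$ are words of size at most $\ell$. The measure $\nu$ has mass at most $C\ell$ and does not depend on $\zeta,\zeta'$. The second bound in (A.2) follows.

We have $|e_k^\top G_\zeta^{1,\alpha}D^\alpha|\le C|\delta|_\pi$, with $\pi_j$ proportional to $|(G_\zeta^{1,\alpha})_{kj}|^2$. This $\pi$ does not depend on $\delta$, so the first term of (A.3) is bounded as claimed. By transposition, the same kind of bound holds for the $k$-th column of any word.

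Differentiating (A.4) shows that $\partial_kG_\zeta$ is an integral of the rank-one matrices $(G_\zeta^{1,\alpha}e_k)(e_k^\top G_\zeta^{2,\alpha})$. This gives the first bound in (A.2). The row and column bounds, applied to the two factors, control the second term of (A.3).

Finally, $|D_\delta G_\zeta^{1,\alpha}e_k|\le C|\delta|_\pi$ with $\pi_j$ proportional to $|(G_\zeta^{1,\alpha})_{jk}|^2$. This bounds $\|D_\delta\partial_kG_\zeta\|_*$. Together with the second term and $\|D_\delta\|\le C$, it bounds the third. □

Let $\bar H$ be $H$ with each $\hat M_j$ replaced by $M_j$.

**Lemma 5.** *For all $k$, all $\zeta\in\Theta$ and every value of $\hat\zeta$,*
$$|\partial_k\bar H(\zeta)|\le C,\qquad|E(\partial_kH(\zeta)\mid\hat\zeta)-\partial_k\bar H(\zeta)|\le C\tau .$$

**Proof.** Write $(X_{jt})_j=L_\zeta y_t^+$, where $y_t^+=(y_t^\top,y_{t-1}^\top)^\top$. Then $\|L_\zeta\|\le C$, and $\|\partial_kL_\zeta\|_*\le C$ by (A.2). The term $\kappa|Q_\zeta|^2$ is common to $H$ and $\bar H$, and its derivative is bounded by (A.2).

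Take a singular value decomposition of $\partial_kL_\zeta$. The rest of $\partial_kH$ is then a combination, with nonrandom coefficients of bounded absolute sum, of terms
$$\frac1n\sum_{t=1}^n\Big\{\sum_jx_j^\top\nabla F(\hat M_j)X_{jt}\Big\}v^\top y_t^+,\qquad\sum_j|x_j|^2=|v|^2=1 .$$
If $\nabla F(\hat M_j)$ is replaced by $\nabla F(M_j)$, the expression in braces becomes $\tilde x^\top y_t^+$ for a nonrandom $\tilde x$ with $|\tilde x|\le C$. The unconditional mean is then bounded and equals the matching term of $\partial_k\bar H$. By Lemma 3, the conditional mean differs from it by at most $C\tau^2$.

It remains to control
$$Z_t=\sum_jx_j^\top\{\nabla F(\hat M_j)-\nabla F(M_j)\}X_{jt}.$$
This is odd in $Y$, so it is conditionally centred. Its gradient in the block $(X_{js})_{s\le n}$ has norm at most $C\tau^{-1}|x_j|\,(|\hat M_j-M_j|+n^{-1/2}|X_{jt}|)$.

By Lemma 3, $\hat M_j$ has conditional bias $O(\tau^2)$ and conditional variance $O(1/n)$. The Poincaré inequality now gives
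$$E(Z_t^2\mid\hat\zeta)\le C\tau^{-2}(\tau^4+n^{-1})\le C\tau^2.$$
Since $E\{(v^\top y_t^+)^2\mid\hat\zeta\}\le C$, the Cauchy–Schwarz inequality finishes the proof. □

The next lemma shows that correcting a set of locations lowers $\bar H$, unless that set interacts strongly with the errors outside it.

**Lemma 6.** *Let $\zeta\in\Theta$ and $d_j=|\zeta_j-\theta_j|$. Let $V$ be a nonempty set of locations with $d_k>0$ on $V$, and let $\zeta^\circ$ equal $\theta$ on $V$ and $\zeta$ elsewhere. There is a probability vector $\pi^V$, depending on $\zeta$ only through $(\zeta_k)_{k\in V}$, such that*
$$\bar H(\zeta)-\bar H(\zeta^\circ)\ge\big(c-C|\zeta^\circ-\theta|_{\pi^V}\big)\sum_{k\in V}d_k-\tau|V| .$$

**Proof.** Put $\delta=\zeta^\circ-\theta$ and $\zeta^V=\zeta-\delta$. Let $\zeta(s)=\theta+s(\zeta^V-\theta)$, so that $\zeta(s)+\delta$ runs from $\zeta^\circ$ to $\zeta$ within $\Theta$. Define
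$$\pi^k=\tfrac12\pi^{k,\zeta^V}+\tfrac12\int_0^1\pi^{k,\zeta(s)}ds,\qquad\pi^V=\frac{\sum_Vd_k\pi^k}{\sum_Vd_k},\qquad\mathcal E=\sum_Vd_k|\delta|_{\pi^k}.$$
By concavity, $\mathcal E\le|\delta|_{\pi^V}\sum_Vd_k$.

Let $q_j=(e_j-a_jw_j)^\top(A-r_jI)$, so that $\mu_{jt}(\zeta_j)=q_jy_{t-1}$ and
$$q_j=(\lambda_{1j}-r_j)e_j^\top S+(\lambda_{0j}-a_j)w_j^\top(A-r_jI). \tag{A.5}$$
Identification gives $q_j\Sigma_0q_j^\top\ge cd_j^2$. Up to an additive constant,
$$\bar H(\zeta)=\sum_j\sqrt{\tau^2+|g_j(\zeta)|^2}+\kappa\operatorname{tr}N_\zeta,\qquad g_j(\zeta)=q_j\Sigma_0\,(e_j,\ w_j,\ B_\zeta^\top w_j).$$
We bound three contributions, with constants that do not depend on $\kappa$.

*Locations in $V$.* Let $\tilde q_k$ be (A.5) with $B_\zeta$ in place of $A$. It is a combination of $e_k^\top$, $w_k^\top$ and $w_k^\top B_\zeta$ with coefficients $O(d_k)$. Hence
$$Cd_k|g_k(\zeta)|\ge q_k\Sigma_0\tilde q_k^\top\ge cd_k^2-Cd_k^2|w_k^\top(B_\zeta-A)| .$$
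By (A.3), $|w_k^\top(B_\zeta-B_{\zeta^V})|\le C|\delta|_{\pi^k}$. By (A.2), $|W(B_{\zeta^V}-A)|^2\le C\sum_Vd_k^2$. Since $g_k(\zeta^\circ)=0$ on $V$, these locations contribute at least
$$c\sum_Vd_k-C\sum_Vd_k^2-C\mathcal E-\tau|V| .$$

*Locations outside $V$.* Here only the third entry of $g_j$ changes. By (A.5), the matrix with rows $q_j/d_j$ (zero if $d_j=0$) has bounded spectral norm. The sum of the absolute diagonal entries of a matrix is at most its nuclear norm. Therefore
$$\sum_{j\notin V}|g_j(\zeta)-g_j(\zeta^\circ)|\le C\|D_\delta W(B_\zeta-B_{\zeta^\circ})\|_*\le C\mathcal E .$$
The last step integrates the third term of (A.3) along $\zeta(s)+\delta$. These locations thus contribute at least $-C\mathcal E$.

*The trace.* Integrate the second term of (A.3) along $\zeta(s)$ and use $N_\theta=0$. This gives
$$\operatorname{tr}N_\zeta-\operatorname{tr}N_{\zeta^\circ}\ge\operatorname{tr}N_{\zeta^V}-C\mathcal E .$$
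For $k\in V$, the $k$-th row of $Q_{\zeta^V}-S_{\zeta^V}(B_{\zeta^V}-A)$ is $q_k$. Thus $\operatorname{tr}N_{\zeta^V}\ge c\sum_Vd_k^2$.

Choose $\kappa$ large enough for this term to cancel $-C\sum_Vd_k^2$, and add the three contributions. □

**Lemma 7.** *For every $p$ and every location $i$,*
$$P(|\hat\zeta_i-\theta_i|>\sqrt\tau)\le\exp(-c\tau^{7/2}n).$$

**Proof.** For a grid point $\zeta$, let $\mathsf p(\zeta)=P(\hat\zeta=\zeta)$ and $\mathcal U=\{j:|\zeta_j-\theta_j|>\sqrt\tau\}$. Call a nonempty $V\subset\mathcal U$ *closed* if $\pi^V(\mathcal U\setminus V)\le\tau$. In that case $|\zeta^\circ-\theta|_{\pi^V}^2\le C\tau$.

Let $\zeta^*$ be $\zeta$ with each coordinate $k\in V$ replaced by a fixed grid point within $\tau$ of $\theta_k$. Lemma 6, and Lemma 5 integrated along segments, give for closed $V$
$$E\{H(\zeta)-H(\zeta^*)\mid\hat\zeta=\zeta\}\ge(c\sqrt\tau-C\tau)|V| .$$
Put $b=\tau^{7/2}n$. By the definition of the draw and Jensen's inequality,
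$$\frac{\mathsf p(\zeta^*)}{\mathsf p(\zeta)}=E\big[e^{\tau^3n\{H(\zeta)-H(\zeta^*)\}}\mid\hat\zeta=\zeta\big]\ge e^{cb|V|}. \tag{A.6}$$

We now sum over closed sets without incurring a factor $p$. A *path* of length $s$ is a list of distinct locations $j_1=i,j_2,\dots,j_s$, each with a grid value farther than $\sqrt\tau$ from the true one. With $V_l=\{j_1,\dots,j_l\}$, give it the weight $\prod_{l<s}\pi^{V_l}(j_{l+1})$. Each $\pi^{V_l}$ is a probability vector determined by the first $l$ entries of the path. So the paths of length $s$ have total weight at most $(C\tau^{-2})^s$.

Fix $\zeta$ with $i\in\mathcal U$ and start from $V=\{i\}$. While $V$ is not closed, add a location drawn from $\pi^V$ conditioned on $\mathcal U\setminus V$. This process stops, because $\mathcal U$ is closed. It produces a given path of length $s$ with probability at most $\tau^{-s}$ times the weight of that path. Averaging (A.6) over the process gives
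$$\mathsf p(\zeta)\le\sum_{\text{paths}}\tau^{-s}e^{-cbs}\,\text{weight}\cdot\mathsf p(\zeta^*),$$
where the sum runs over the paths that the process can produce from $\zeta$.

A path records the values of $\zeta$ on $V$, so for a fixed path the map $\zeta\mapsto\zeta^*$ is injective. Summing over $\zeta$ yields
$$P(|\hat\zeta_i-\theta_i|>\sqrt\tau)\le\sum_{s\ge1}(C\tau^{-3}e^{-cb})^s .$$
The claim follows because $b\ge\tau^{-1/2}$. □

**Proof of Theorem 1.** The variable $\mu_{it}(\vartheta)$ is linear in $y_{t-1}$, and $E[\varepsilon_{it}(\vartheta)y_{t-1}]=E[\mu_{it}(\vartheta)y_{t-1}]$. So the equations hold exactly when $E\mu_{it}(\vartheta)^2=0$. By (2.1),
$$E\mu_{it}(\vartheta)^2=(\vartheta-\theta_i)^\top J_i(\vartheta-\theta_i)+O(|\vartheta-\theta_i|^3).$$
Part 1 follows by compactness.

For part 2, let $W$ exchange the locations in pairs, and let $\varepsilon_t\sim N(0,I)$. On each pair take either $\lambda_0=(1,-1)$, $\lambda_1=(\frac14,\frac12)$, or $\lambda_0=(-1,1)$, $\lambda_1=(\frac12,\frac14)$. In both models $y_1-y_2$ and $y_1+y_2$ are independent autoregressions with coefficients $\frac14$ and $\frac12$ and standard normal innovations. □

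**Proof of Theorem 2.** We check the hypothesis of Lemma 2. Put $b_i=A^\top w_i$.

*Case (ii).* By (A.3) at $\theta$, $|\hat b_i-b_i|\le C|\hat\zeta-\theta|_\pi$ for a nonrandom probability vector $\pi$. Lemmas 3 and 7 give, for every $t$,
$$E(\hat m_{it}-m_{it})^2\le CE|\hat b_i-b_i|^2\le C\{\tau+\exp(-c\tau^{7/2}n)\}\to0 .$$

*Case (i).* We use the risk argument of Greenshtein and Ritov (2004). Approximate $S^{-1}$ by
$$G_k=\sum_{h<k}(D(\lambda_0)W)^h\quad\text{in (a)},\qquad G_k=\|S\|^{-2}\sum_{h<k}(I-\|S\|^{-2}S^\top S)^hS^\top\quad\text{in (b)}.$$
The error is at most $Ce^{-ck}$, in the maximum row sum norm in (a) and the spectral norm in (b). So $b^{(k)\top}=w_i^\top G_kRS$ satisfies $\|(b^{(k)}-b_i)^\top y_t\|_2\le Ce^{-ck}$.

The row sums of $P$ are bounded, so $|b_j^{(k)}|\le C_k(P^{2k+1})_{ij}\le C_k'\varpi_j$, with constants depending only on $k$ and $K$. For each fixed $k$, the vector $b^{(k)}$ is therefore feasible for large $T$.

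Expand the least squares criterion in $b$. Apply Lemma 1 to each sample moment, and use $|b_j|\le n^{1/8}\varpi_j$ and $\sum_j\varpi_j=1$. The largest gap between empirical and population risk over the feasible set then has mean at most $Cn^{1/4}n^{-1/2}$. The excess population risk of $b$ is $(b-b_i)^\top\Sigma_0(b-b_i)$, so
$$E\{(\hat b_i-b_i)^\top y_t'\}^2\le Ce^{-ck}+Cn^{-1/4}.$$
For $t\ge2n$, the constraints and regularity give $\|(\hat b_i-b_i)^\top(y_t-y_t')\|_2\le Cn^{1/8}\rho^n$. Let $T\to\infty$ and then $k\to\infty$.

*Case (iii).* Here $p=o(n)$. Least squares forecasts do not change if $y_{t-1}$ is replaced by $z_{t-1}$. Hence $\hat m_{it}-m_{it}=\Delta^\top z_{t-1}$, where
$$\Delta=\hat\Gamma^{-1}\frac1n\sum_{t\le n}z_{t-1}\,g^\top\varepsilon_t,\qquad\hat\Gamma=\frac1n\sum_{t\le n}z_{t-1}z_{t-1}^\top .$$
The average multiplying $\hat\Gamma^{-1}$ has mean square at most $C\omega_i^2p/n$.

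We bound $\hat\Gamma$ below by a small-ball argument, as in Koltchinskii and Mendelson (2015). Let $\psi(v)=n^{-1}\sum_{t\le n}\min(|v^\top z_{t-1}|,1)$. For unit $v$, each summand has conditional mean at least $c$ given the earlier errors. This follows from the Paley–Zygmund inequality applied to the difference of two independent copies of $v^\top\varepsilon_t$. Azuma's inequality gives $P(\psi(v)<c/2)\le e^{-c'n}$.

By symmetrization and contraction, the Lipschitz constant of $\psi$ has mean at most
$$\sum_h\rho^hE\sup_{|v|\le1}\frac1n\sum_{t\le n}|v^\top\varepsilon_t|\le C(1+\sqrt{p/n}).$$
The unit sphere has a $(p/n)$-net with at most $(3n/p)^p=e^{o(n)}$ points. Thus $\lambda_{\min}(\hat\Gamma)\ge\inf_{|v|=1}\psi(v)^2\ge c$ with probability tending to one, and $|\Delta|=o_p(\omega_i)$.

By independence, $\mathbb E_T(\Delta^\top z_{t-1}')^2=o_p(\omega_i^2)$. Finally, $\sup_{t\ge2n}|z_t-z_t'|=O_p(\sqrt p\rho^n)=o_p(1)$. □

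**Proof of Theorem 3.** *Part 1.* Here $\tau^{7/2}n\ge\tau^{-1/2}\log p$. Lemma 7, a union bound and (A.3) give $\max_i|\hat b_i-b_i|\le C\sqrt\tau$ with probability tending to one. Also $\sup_{t\ge2n}|y_t-y_t'|=O_p(\sqrt p\rho^n)=o_p(1/T)$, so the moments in Lemma 2 may be computed from $y'$.

Given $\hat\zeta$, each of these moments is a Gaussian quadratic form with at most $2T$ nonzero eigenvalues, all of size $O(1/T)$. By Bernstein's inequality and a union bound, all are within $O_p(\sqrt{(\log p)/T})$ of their conditional means. These means are within $C\sqrt\tau$ of the entries of $E\xi_t\xi_t^\top$, and they vanish for the moments defining $\delta_2$. Uniformly in $i$, then, $\delta_1=o_p(1)$ and $\delta_2=O_p(\sqrt{(\log p)/T})$. Apply (A.1).

*Part 2.* Start from the given model and replace its error law by $N(0,I)$. Identification is equivalent, up to constants, to $|q_j|\ge cd_j$ in (A.5), so it is preserved. For each $j$, form a new model by adding $s=c_0\min\{1,\sqrt{(\log p)/T}\}$ to $\lambda_{1j}$.

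This changes $A$ by $O(s)$ in spectral norm. For $k\ne j$, it changes $q_k$ by $O(s)|a_k-\lambda_{0k}|$. The new $q_j$ at $(a,r)$ equals the old one at $(a,r-s)$, up to an error of the same form. If $r-s<-1$, then $r$ is bounded away from $\lambda_{1j}$, and we compare with the old $q_j$ at $(a,r)$ instead. For small $c_0$, all $p$ models therefore satisfy (ii) with some constant $K'$.

In these models the coordinates of $z_t$ are independent Gaussian autoregressions. Each model has Kullback–Leibler divergence at most $CTs^2\le\frac16\log p$ from the unperturbed one, and any two are $s$ apart in the maximum norm. Fano's inequality gives an error of at least $s/2$ with probability at least $1-\frac16-\frac{\log2}{\log p}\ge\frac12$. □

**Proof of Theorem 4.** New symbols are local to this proof. Let $M=T^3$ and $N=T^9$. Besides location 1, use three groups of $M$, $NM$ and $N$ locations. The models are indexed by signs $\alpha$, $(\eta_b)_{b\le M}$ and $(s_k)_{k\le N}$.

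Let $y_t^{(1)}\in\mathbb R^M$ have independent Gaussian AR(1) coordinates with coefficient $1/\sqrt2$ and variance one, and call their innovations $\varepsilon_t^{(1)}$. Put
$$\beta_t=\sqrt2y_{t-1}^{(1)}-y_t^{(1)}=y_t^{(1)}-2\varepsilon_t^{(1)},\qquad\varphi_t=M^{-1/2}\eta^\top\beta_t .$$
The vectors $\beta_0,\dots,\beta_T,y_T^{(1)}$ are independent $N(0,I)$, and they determine the observations of the first group. With independent standard normal noises $\nu,\nu',\nu''$ and $\bar\nu_t=N^{-1/2}\sum_k\nu_{kt}'$, set
$$y_{kb,t}^{(2)}=N^{-1/2}s_k\eta_by_{bt}^{(1)}+\nu_{kb,t},\qquad y_{kt}^{(3)}=N^{-1/2}\varphi_t+\nu_{kt}',\qquad y_{1t}=\alpha(\varphi_t-\bar\nu_t)+\nu_t'' .$$
This is model (1.1), with $\Lambda_j=[-1,1]$ and the following entries.

| Location | Spatial lag | $\lambda_0$ | $\lambda_1$ | Error |
|---|---|---|---|---|
| $y_b^{(1)}$ | $0$ | $0$ | $1/\sqrt2$ | $\varepsilon_b^{(1)}$ |
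| $y_{kb}^{(2)}$ | $N^{-1/2}y_b^{(1)}$ | $s_k\eta_b$ | $0$ | $\nu_{kb}$ |
| $y_k^{(3)}$ | $M^{-1/2}\sum_by_{kb}^{(2)}$ | $s_k$ | $0$ | $\nu_k'-2(NM)^{-1/2}\eta^\top\varepsilon^{(1)}-s_kM^{-1/2}\sum_b\nu_{kb}$ |
| $y_1$ | $N^{-1/2}\sum_ky_k^{(3)}$ | $\alpha$ | $0$ | $\nu''-2\alpha\bar\nu$ |

We have $\|W\|=1$. Both $S$ and the map from $(\varepsilon^{(1)},\nu,\nu',\nu'')$ to the errors are unit block triangular, with four block rows and bounded blocks. So both are well conditioned.

Also $u_{1t}=\varphi_t+\bar\nu_t$. The pair $(u_{1,t-1},z_{1,t-1})$ has variances 2 and 5 and covariance $-2\alpha$. It is independent of $m_{1t}=(2M)^{-1/2}\eta^\top y_{t-1}^{(1)}$, which has variance $1/2$. By (2.1), location 1 is well identified.

Fix $\alpha$ and draw $\eta$ and $s$ uniformly. We show that the law of the data is within $o(1)$, in total variation, of a law that does not depend on $\alpha$.

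First condition on $\eta$ and on all observations outside the second group. That group then consists of $N$ independent draws from $\frac12N(v,I)+\frac12N(-v,I)$, where $|v|^2=O_p(MT/N)$. Its chi-square divergence from pure noise is
$$(\cosh|v|^2)^N-1\le e^{N|v|^4/2}-1=o_p(1).$$
So the second group may be replaced by independent noise. The part of $y_t^{(3)}$ orthogonal to the constant vector is independent noise as well.

What remains is $y_T^{(1)}$ and the i.i.d. pairs $(\beta_t,\psi_t)$, where $\psi_t=(u_{1t}/\sqrt2,\ y_{1t}/\sqrt3)\sim N(0,I_2)$. The two members of a pair have one nonzero canonical correlation, equal to $\sqrt{5/6}$, in the direction $\eta$.

We now use the second moment method for regression detection (Ingster et al., 2010; compare Mikusheva and Sun, 2022, for many instruments). Let $\eta'$ be an independent copy of $\eta$, and put $X=\eta^\top\eta'/M$. By Mehler's formula, the chi-square divergence from the law in which $\beta$ and $\psi$ are independent is
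$$E(1-\tfrac56X)^{-(T+1)}-1\le Ee^{5(T+1)|X|}-1 .$$
This tends to zero by Hoeffding's inequality, since $T^2/M\to0$. The mixtures for $\alpha=1$ and $\alpha=-1$ are thus within $o(1)$ in total variation, which proves the lower bound.

For the last claim, add to $W$ a small multiple of a cyclic permutation matrix. This makes $W$ nonsingular and keeps its diagonal zero. For each $T$ there are finitely many nondegenerate Gaussian laws, so the multiple can be chosen to change each by at most $1/T$ in total variation.

Now normalize the rows and rescale $\lambda_0$ inversely, which leaves the laws unchanged. This gives $\lambda_{0j}=O(1)$ under $L_2$ normalization and $\lambda_{0j}=O(\sqrt p)$ under $L_1$ normalization. The two values of $\lambda_{01}$ remain more than one apart. □
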